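# Which Ontology-Mediated Queries Are Hard to Explain? Data Complexity Dichotomies for Minimal Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal support of a Boolean query is an inclusion-minimal set of facts on which it holds, and a fact is relevant if it lies in one. For a fixed query that can be rewritten into a union of conjunctive queries (UCQ), deciding relevance and counting minimal supports take polynomial time. For directed reachability, both tasks are intractable. We consider queries given by an $\mathcal{ALCHI}$ ontology and a UCQ, and more generally by a monadic disjunctive Datalog program, and show that every such query that is not UCQ-rewritable contains an exact copy of reachability. Namely, graphs can be translated into databases of linear size whose minimal supports are precisely the simple $s$–$t$ paths. The graphs are directed or undirected, depending on the query. It follows that for every such non-rewritable query, counting minimal supports is #P-hard and NP-hard to approximate, and deciding whether a set of facts extends to a minimal support is NP-hard. This proves the $(\mathcal{ALCHI},\mathrm{UCQ})$ case of a conjecture of Bienvenu, Figueira and Lafourcade. For $\mathcal{ELH}_\bot$ ontologies the graphs can be taken directed, so relevance is in $\mathsf{AC}^0$ for rewritable queries and NP-complete for all others.

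## 1 Introduction

A standard way of explaining why a monotone query holds is to exhibit its *minimal supports*, the inclusion-minimal sets of facts on which it is true. They play this role both for databases and for ontology-mediated queries (OMQs) (Ceylan et al. 2020). Since they can be numerous, one usually summarizes them. One summary marks the *relevant* facts, those occurring in some minimal support. Another gives each fact a score computed from the minimal supports that contain it (Bienvenu, Figueira, and Lafourcade 2025a).

We ask for which *fixed* queries these summaries can be computed efficiently.

Both are easy if the query can be rewritten into a union of conjunctive queries (UCQ), since its minimal supports then have bounded size. On the other side, Bienvenu, Figueira, and Lafourcade (2026, Section 5.1), following Ceylan et al. (2020), identify reachability as a source of hardness. The $\mathcal{EL}$ axiom $\exists R.A\sqsubseteq A$ gives a query whose minimal supports are simple paths (see also Thapa and Staab 2026), and relevance for it is NP-hard. This leads them to concentrate on DL-Lite, where all queries are rewritable. Complete classifications are known for regular path queries (Khalil and Kimelfeld 2023; Bienvenu, Figueira, and Lafourcade 2025a).

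For ontologies, these lower bounds show that a language contains *some* hard query. They leave open whether a given recursive query is hard. Bienvenu, Figueira, and Lafourcade (2025b, Section 4.2) conjecture that their minimal-support score is #P-hard for every OMQ that has no rewriting into a UCQ with inequalities.

**Contributions** Our main result is structural (Theorem 3.4). Let $Q$ be a monadic disjunctive Datalog (MDDlog) query, for instance an OMQ from $(\mathcal{ALCHI},\mathrm{UCQ})$. Constants and disconnected queries are allowed. If $Q$ is not UCQ-rewritable, then graphs can be translated into databases in which the minimal supports of $Q$ are exactly the simple $s$–$t$ paths. No fact is treated as exogenous, and the databases are consistent with the ontology. The graphs are directed or undirected, depending on $Q$. For $\mathcal{ELH}_\bot$ they can be taken directed (Theorem 3.5).

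Table 1 lists the resulting dichotomies. Its third row proves the conjecture for $(\mathcal{ALCHI},\mathrm{UCQ})$. Its first row does not extend to inverse roles unless P = NP (Example 3.9).

| Task | Queries | UCQ-rewritable | Not UCQ-rewritable |
|---|---|---|---|
| Relevance of a fact | $(\mathcal{ELH}_\bot,\mathrm{UCQ})$ | $\mathsf{AC}^0$ | NP-complete |
| Joint relevance of a set of facts | $(\mathcal{ALCHI},\mathrm{UCQ})$, MDDlog | $\mathsf{AC}^0$ | NP-hard |
| Counting and scoring | $(\mathcal{ALCHI},\mathrm{UCQ})$, MDDlog | FP | #P-hard, NP-hard to approximate |

*Table 1: Data complexity for each fixed query. The lower bounds are new.*

The closest earlier results also derive hardness from non-rewritability. Evaluation is then L-hard for constraint satisfaction problems (Larose and Tesson 2009) and NL-hard for $(\mathcal{EL},\mathrm{CQ})$ (Lutz and Sabellek 2022). Probabilistic evaluation is #P-hard for homomorphism-closed queries on binary signatures (Amarilli and Ceylan 2022). The drastic Shapley value is #P-hard for $(\mathcal{ELHI}_\bot,\mathrm{UCQ})$ (Bienvenu, Figueira, and Lafourcade 2024). These results concern the truth of the query, or weighted counts of the subsets on which it is true. They do not identify the minimal ones. For that we need gadgets that stop transmitting altogether when *any one* of their facts is deleted.

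**Organization** Section 2 fixes notation. Section 3 states the structural theorems and derives the dichotomies. Section 4 develops a calculus of gadgets, which Section 5 uses to prove the main theorem. Section 6 treats $\mathcal{ELH}_\bot$, and Section 7 discusses what remains open.

## 2 Preliminaries

**Complexity** All results concern data complexity, so the query is fixed. #P-hardness refers to polynomial-time Turing reductions.

**Databases** A *database* is a finite set of facts over a fixed finite signature. We call the constants occurring in it its *elements*. A *homomorphism* $D\to D'$ is any map on elements that preserves facts. Two elements are adjacent if they occur in a common fact, which defines distances. A database is *connected* if it is nonempty and does not split into two nonempty sets of facts without a common element. We write $D-f$ for $D\setminus\{f\}$.

**Ontology-Mediated Queries** See Baader et al. (2017) for description logics. The logic $\mathcal{ALCHI}$ has Boolean connectives, existential and universal restrictions, inverse roles and role inclusions. Its fragment $\mathcal{ELH}_\bot$ extends $\mathcal{EL}$ with $\bot$ and inclusions between role names. An OMQ $Q=(\mathcal T,q)$ consists of a TBox and a Boolean UCQ, possibly with constants. We write $D\models Q$ if $q$ holds in every model of $D$ and $\mathcal T$.

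**Admissible Databases** Some works consider only databases consistent with $\mathcal T$. Others allow all databases and let the inconsistent ones entail every query. To cover both conventions, we fix a finite database $\Theta$ and call $D$ *admissible* if $D\to\Theta$. For the second convention, $\Theta$ has one element and all possible facts. For the first, $\Theta$ is the usual template of types realizable in models of $\mathcal T$ (Bienvenu et al. 2014). Inputs are promised to be admissible.

**Forbidden Patterns** Fix a nonempty finite set of colours. A *pattern* is a database with coloured elements. Given a finite set $\mathcal F$ of *forbidden* patterns, a colouring of $D$ is *valid* if no member of $\mathcal F$ has a colour-preserving homomorphism to $D$. Let $\mathrm{Forb}(\mathcal F)$ be the class of databases with a valid colouring. It is closed under inverse homomorphisms. If all members of $\mathcal F$ are connected, we call it a *connected class*; it is then also closed under disjoint unions.

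We call $Q$ a *pattern query* if there are a finite set $C$ of constants, fresh unary symbols $P_c$, and a finite $\mathcal F$ such that
$$D\models Q\iff D\cup\{P_c(c):c\in C\}\notin\mathrm{Forb}(\mathcal F).$$

**Theorem 2.1** (Bienvenu et al. 2014). *Every Boolean MDDlog query and every OMQ from $(\mathcal{ALCHI},\mathrm{UCQ})$ is a pattern query.*

The cited work states this as a translation into the complement of the logic MMSNP. To apply it, replace each constant $c$ of the query by a variable marked with $P_c$. A variable of a rule that occurs in no data atom is placed in one, in all possible ways.

**High Girth** The *incidence graph* of a database is the bipartite multigraph joining each fact to the element at each of its positions. A database is a *tree* if this graph is one. We use the sparse incomparability lemma.

**Theorem 2.2** (Feder and Vardi 1998). *Let $A,B$ be finite relational structures with $A\not\to B$, and let $g\ge1$. There is a finite $I$ with $I\to A$ and $I\not\to B$ whose incidence graph has no cycle of length at most $g$.*

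## 3 Explanation Problems and Path Encodings

A *minimal support* of $Q$ in $D$ is an inclusion-minimal $S\subseteq D$ with $S\models Q$. We study the following problems, where $D$ is an admissible input database.

- **Relevance:** does a given fact belong to some minimal support?
- **Joint relevance:** is a given set of facts contained in some minimal support?
- **Counting:** how many minimal supports are there?
- **Scoring:** given $f\in D$, compute $\sum 1/|S|$ over the minimal supports $S$ containing $f$.

The last quantity is the score in the conjecture mentioned above.

Call $Q$ *bounded* if its minimal supports in admissible databases have bounded size. A pattern query is preserved by homomorphisms that fix its constants. It is therefore bounded exactly when it is equivalent to a UCQ on admissible databases: take the disjunction of its finitely many shapes of minimal supports. A rewriting with inequalities also implies boundedness. Enumerating subsets of bounded size gives the known upper bounds.

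**Proposition 3.1.** *For a bounded pattern query, relevance and joint relevance are in $\mathsf{AC}^0$, and counting and scoring are in FP.*

Our lower bounds all come from one property.

**Definition 3.2.** A query $Q$ *encodes directed (resp. undirected) paths* if, from a directed (resp. undirected) graph $G$ with vertices $s\ne t$, one can compute in polynomial time an admissible database $D_G$ such that:

1. $D_G$ is partitioned into a set $D_0$, a set $D_v$ for each vertex, and a set $D_e$ for each edge. Their sizes are bounded by a constant, and $D_0$ and all $D_e$ are nonempty.
2. The minimal supports of $Q$ in $D_G$ are exactly the sets
$$D_0\cup\bigcup_{v\in\pi}D_v\cup\bigcup_{e\in\pi}D_e,\qquad \pi\text{ a simple }s\text{–}t\text{ path of }G.$$

A reduction from reachability to evaluation need not have this property.

**Example 3.3.** Let $\mathcal T=\{\exists R.B\sqsubseteq B,\ M\sqcap B\sqsubseteq A,\ \exists R.A\sqsubseteq A\}$ and $q=A(s)$. Represent edges by $R$, put $M$ on every vertex, and add $B(t)$. The query holds iff $t$ is reachable from $s$. Yet
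$$\{R(s,u),R(u,w),M(w),R(w,u),R(u,t),B(t)\}$$
is a minimal support, and it uses two edges that lie on no simple $s$–$t$ path of its graph.

Sections 4 to 6 prove the following two theorems.

**Theorem 3.4.** *Every unbounded pattern query encodes directed paths or encodes undirected paths.*

**Theorem 3.5.** *Every unbounded OMQ from $(\mathcal{ELH}_\bot,\mathrm{UCQ})$ encodes directed paths.*

We first derive their consequences.

**Theorem 3.6.** *Let $Q$ be a Boolean MDDlog query or an OMQ from $(\mathcal{ALCHI},\mathrm{UCQ})$ that is not UCQ-rewritable on admissible databases. Then:*

1. *Counting and scoring are #P-hard.*
2. *For every $\varepsilon>0$, both are NP-hard to approximate within a factor $2^{|D|^{1-\varepsilon}}$.*
3. *Joint relevance is NP-hard.*

*Proof.* By Theorems 2.1 and 3.4, $Q$ encodes paths of one of the two kinds. Each argument below works for both.

(1) Counting simple $s$–$t$ paths is #P-hard in directed and in undirected graphs (Valiant 1979). The scores of all facts add up to the number of minimal supports.

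(2) We use the amplification of Jerrum, Valiant, and Vazirani (1986). In an $n$-vertex graph, replace each edge by a chain of $\ell$ diamonds, a diamond being two parallel paths of length two. If there was a Hamiltonian $s$–$t$ path, there are now at least $2^{\ell(n-1)}$ simple $s$–$t$ paths. Otherwise there are at most $n^n2^{\ell(n-2)}$.

The encoding $D$ has size $O(n^2\ell)$, and the score of a fact of $D_0$ is within a factor $|D|$ of the count. Take $\ell=n^c$ for an integer $c>2/\varepsilon$. For large $n$, the gap $2^\ell/n^n$ exceeds $|D|\cdot 2^{2|D|^{1-\varepsilon}}$.

(3) Given an undirected graph, create an edge $(v^1,v^2)$ for each vertex $v$, and an edge $(u^2,v^1)$ for each ordered pair of adjacent vertices. With or without the directions, a simple $s^1$–$t^2$ path containing all edges of the first kind must alternate between the two kinds. So one exists iff the given graph has a Hamiltonian $s$–$t$ path. Ask for the joint relevance of one fact from $D_e$ for each edge $e$ of the first kind. ∎

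**Theorem 3.7.** *For every $Q\in(\mathcal{ELH}_\bot,\mathrm{UCQ})$, relevance is in $\mathsf{AC}^0$ if $Q$ is UCQ-rewritable on admissible databases, and is NP-complete otherwise.*

*Proof.* The first case is Proposition 3.1. Evaluation takes polynomial time, so a minimal support can be guessed and checked. For hardness, apply Theorem 3.5. It is NP-hard to decide whether a digraph has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ (Fortune, Hopcroft, and Wyllie 1980). They exist iff an added edge $e=(t_1,s_2)$ lies on a simple $s_1$–$t_2$ path, that is, iff the facts of $D_e$ are relevant. ∎

**Corollary 3.8.** *(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the drastic Shapley value for an OMQ from $(\mathcal{ELH}_\bot,\mathrm{UCQ})$ has a multiplicative FPRAS iff the OMQ is bounded.*

*(b) For a finite template $B$ over a finite signature, counting the minimal unsatisfiable subsets of an instance of $\mathrm{CSP}(B)$ is in FP if $B$ has finite duality, and is #P-hard otherwise.*

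*Proof.* (a) This value is the Shapley value of the 0/1 game defined by the query. It is positive exactly for the relevant facts, and it has an FPRAS for each UCQ (Livshits et al. 2021). (b) The query "$D\not\to B$" is a pattern query whose colours are the elements of $B$. Finite duality means that it is bounded. ∎

**Example 3.9.** Let $\mathcal T=\{\exists R.A\sqsubseteq A,\ \exists R^-.A\sqsubseteq A\}$ and $q=A(c)$. View each fact $R(a,b)$ as an undirected edge, and each $A(a)$ as an edge from $a$ to a new vertex $\infty$. The minimal supports are the simple $c$–$\infty$ paths, so the query is unbounded. An edge lies on such a path iff it is in the same biconnected block as an additional edge $\{c,\infty\}$. Relevance is therefore in P. Unless P = NP, the undirected alternative in Theorem 3.4 is necessary.

## 4 A Calculus of Gadgets

Fix an unbounded pattern query $Q$. We show that, when databases are glued at places far apart, each piece can be replaced by a relation on a finite set.

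### 4.1 Removing Constants and Disconnected Patterns

An *obstruction* of a class $K$ is an inclusion-minimal database outside $K$. Obstructions of a connected class are connected.

**Lemma 4.1.** *We may assume that there are connected classes $K=K_1,K_2,\dots,K_h$ and an admissible database $N$ such that:*

1. *An admissible $D$ falsifies $Q$ iff $D\in K_1\cup\dots\cup K_h$.*
2. *$N\in K$, and $N\notin K_j$ for $j>1$.*
3. *$K$ has arbitrarily large admissible obstructions.*

*Proof.* Absorb the constants in $C$ into the relation symbols, so that, for example, $R(c,a)$ becomes $R_{c,\cdot}(a)$. This is a bijection on facts, and it may create nullary facts. Each map from $C$ to the elements of $\Theta$ turns $\Theta$ into a template over the new signature. For one of these templates there are still arbitrarily large admissible minimal supports. We keep that template and call it $\Theta$.

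Fix a colouring of $C$. For each forbidden pattern, consider all ways of replacing some of its elements by members of $C$ of the same colour, such that every fact $P_c(u)$ becomes $P_c(c)$. Drop these facts and rewrite the others in the new signature. A colouring extending that of $C$ is valid iff none of the resulting patterns maps to the database.

A pattern fails to map iff one of its connected components fails to map. Each choice of a colouring of $C$ and of one component per pattern thus gives a connected class, and together these classes satisfy (1).

Discard, one at a time, any class whose admissible members all lie in one other remaining class. A minimal support is a union of obstructions, one for each class. Hence some remaining class, say $K_1$, satisfies (3). For $j>1$, choose an admissible member of $K_1\setminus K_j$, and let $N$ be the disjoint union of these. ∎

Let $L\ge2$ bound the number of elements of the forbidden patterns of all $K_j$. From now on, structures come with a homomorphism to $\Theta$, and the image of an element is its *sort*. We identify only elements of equal sort, so everything we build is admissible. We also allow isolated elements, which do not affect membership in any $K_j$.

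### 4.2 Gluing

A *gadget* is a structure with finitely many *ports*. A port is a nonempty tuple of distinct elements, and different ports must be at distance greater than $L$.

A *probe* is a connected pattern with at most $L$ elements, at least one of which is labelled by a position. It *holds* at a tuple $p$ of a coloured structure if it has a colour-preserving homomorphism sending each labelled element to the indicated position of $p$. The *view* of $p$ consists of the sorts and colours of its elements and the set of probes holding at it.

A *state* is the view of a tuple in some structure that is validly coloured for $K$. There are finitely many states of each length. A view is *below* a state if it has the same sorts and colours and no additional probes.

For a gadget $A$, let $\mathrm{Sol}(A)$ be the set of assignments $\alpha$ of states to its ports such that, in some valid colouring of $A$, the view of each port $p$ is below $\alpha(p)$.

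**Lemma 4.2.**

1. *If a sort-preserving homomorphism $A\to A'$ sends each port onto the corresponding port, then $\mathrm{Sol}(A')\subseteq\mathrm{Sol}(A)$. In particular, deleting facts can only enlarge $\mathrm{Sol}$.*
2. *Ceasing to regard a tuple as a port projects $\mathrm{Sol}(A)$. Moreover, $A\in K$ iff $\mathrm{Sol}(A)\neq\emptyset$.*
3. *Let $A$ be obtained from disjoint gadgets $A_1,\dots,A_k$ by identifying ports of equal length and sorts, position by position. Ports of the same $A_i$ may be identified. Then $A$ is a gadget, and $\alpha\in\mathrm{Sol}(A)$ iff $\alpha$ induces a member of each $\mathrm{Sol}(A_i)$.*

*Proof.* For (1), pull back the colouring. For (2), give a forgotten port its actual view.

For (3), a path between different ports of $A$ contains a path between different ports of some $A_i$, so $A$ is a gadget. The forward implication follows by pulling back the colouring. For the converse, take witnessing colourings of the $A_i$. They agree on identified ports, so they colour $A$. Let $g$ be a homomorphism to $A$ from a connected pattern $F$ with at most $L$ elements. Its image meets at most one port.

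Group the facts of $F$ into *blocks*, where two facts are in the same block if they are linked through elements that $g$ sends outside the ports. An element outside the ports belongs to a single $A_i$, as do all facts containing it. The image of a block therefore comes from facts of a single $A_i$. These facts meet at most one port of $A_i$, since otherwise two ports would be joined by a path with fewer than $L$ inner elements. So, on each block, $g$ lifts to a homomorphism into some $A_i$.

If the image meets no port, then $F$ is a single block and is not forbidden. Suppose it meets the port $p$, and let $\alpha(p)$ be the view of $p'$ in a validly coloured $A'$. Label the elements sent to $p$ by their positions. Each block becomes a probe belonging to $\alpha(p)$, so it holds at $p'$. Different blocks share only labelled elements. Their homomorphisms thus combine into a homomorphism $F\to A'$ that respects the labels. Hence $F$ is not forbidden, and every probe witnessed by $g$ at $p$ belongs to $\alpha(p)$. ∎

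The lemma also holds for each $K_j$, with the same gadgets and with the states of $K_j$.

### 4.3 Pinning States

We next make it possible to fix the state of a port. This adapts the step of passing to a core and adding constants in constraint satisfaction (Bulatov, Jeavons, and Krokhin 2005). Let $m\ge1$, to be chosen later, and let $\mathcal S$ be the set of states of length $1$ or $m$. All ports will have one of these lengths.

For each $z\in\mathcal S$, take a port $p_z$ with the length and sorts of $z$. We call these ports the *pins*. An assignment to the pins is then a map $\mathcal S\to\mathcal S$.

**Lemma 4.3.** *There are a gadget $O$ whose ports are the pins and an idempotent map $r:\mathcal S\to\mathcal S$ such that:*

1. *For every gadget $A$, if $\alpha\in\mathrm{Sol}(A)$ then $r\circ\alpha\in\mathrm{Sol}(A)$.*
2. *For every gadget $A$ whose ports are the pins, the gluing $O\cup A$ is in $K$ iff $r\in\mathrm{Sol}(A)$.*

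*Proof.* Among gadgets on the pins that have the identity as a solution, choose $O_0$ with $\mathrm{Sol}(O_0)$ inclusion-minimal. The gadget without facts is a candidate. By gluing, $\mathrm{Sol}(O_0)\subseteq\mathrm{Sol}(A')$ for every candidate $A'$.

Every member of $\mathrm{Sol}(O_0)$ satisfies (1). Indeed, given $\alpha\in\mathrm{Sol}(A)$, identify each port $p$ of $A$ with $p_{\alpha(p)}$. This gives a candidate $A'$, and Lemma 4.2(3) applies.

Now choose $O$ with $\mathrm{Sol}(O)$ inclusion-minimal subject to $\emptyset\ne\mathrm{Sol}(O)\subseteq\mathrm{Sol}(O_0)$. By (1), $\mathrm{Sol}(O)$ is a finite semigroup of maps, so it contains an idempotent $r$. By minimality, $\mathrm{Sol}(O\cup A)=\mathrm{Sol}(O)\cap\mathrm{Sol}(A)$ is either empty or all of $\mathrm{Sol}(O)$. This gives (2). ∎

A state is *named* if $r$ fixes it. A *pinned gadget* has the pins among its ports, and its other ports are *free*. Any gadget becomes pinned by adding isolated pins. When pinned gadgets are glued, their pins are always shared. A pinned gadget *accepts* a tuple of named states for its free ports if that tuple, together with $r$ on the pins, is a solution.

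Lemmas 4.2 and 4.3 give the following rules, which we use without further mention.

- Gluing takes the conjunction of the accepted relations.
- Forgetting a free port projects the accepted relation, since $r$ turns any witness into a named one.
- Identifying a free port with $p_z$, for a named state $z$, fixes its value to $z$.
- $O\cup A\in K$ iff $A$ accepts some tuple.

A *filter* is a pinned gadget with one free port. A *link* is one with two, an input and an output. In both cases the free ports are single elements. Juxtaposition denotes series composition; thus $\sigma J\tau$ joins two links and attaches the filter $J$ at the joint. The reverse of $\sigma$ is $\sigma^-$. We write $x\sigma$ for the set of $z$ such that $\sigma$ accepts $(x,z)$, and define $\sigma y$ symmetrically. Both sets are defined by filters.

## 5 Path Encodings for Unbounded Queries

This section proves Theorem 3.4. We first find two states that can be kept apart along arbitrarily long chains. We then build vertex and edge gadgets in which every fact is needed to keep them apart. Finally, we remove the unnecessary facts from the part of the database shared by all paths.

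### 5.1 Finding Two Separated States

View a link $P$ as a digraph on named states. A pair $(x,y)$ is *separated* if $P$ has loops at $x$ and $y$, and $y$ is not reachable from $x$. It is *one-way* if, in addition, $x$ is reachable from $y$.

Let $\kappa$ be the number of states of length $1$, and put $n=\kappa^22^\kappa$. These numbers do not depend on $m$.

**Lemma 5.1.** *Let $A_0,A_{n+1}$ be filters and $A_1,\dots,A_n$ links, glued in a chain at joints $v_0,\dots,v_n$. Suppose that no assignment to the joints is accepted by all pieces, that $x_0,\dots,x_n$ is accepted by all pieces except $A_{n+1}$, and that $y_0,\dots,y_n$ is accepted by all pieces except $A_0$. Then there are $i<j$ such that $(x_i,y_i)=(x_j,y_j)$ is a separated pair of $A_{i+1}\cdots A_j$.*

*Proof.* Let $X_i$ be the set of states accepted at $v_i$ by $A_0\cdots A_i$. Then $x_i\in X_i$ and $y_i\notin X_i$. Two of the $n+1$ triples $(x_i,y_i,X_i)$ coincide, say at $i<j$. The link between these joints has both loops, and it maps $X_i$ into $X_j=X_i$. ∎

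**Lemma 5.2.** *For a suitable $m$, some link has a separated pair.*

*Proof.* We first pass to a locally tree-like database outside $K$. This uses the translation of Feder and Vardi (1998), which Feier, Kuusisto, and Lutz (2019) applied to rewritability.

For each uncoloured database $F$ that has an element and underlies a forbidden pattern of $K$, introduce a symbol $R_F$ with one position per element of $F$. Put
$$D^*=\{R_F(g)\mid g:F\to D\},\qquad I^\flat=\bigcup_{R_F(g)\in I}g(F).$$
Let $B$ be the structure on the colours in which $R_F$ lists the colourings of $F$ that are not forbidden. If $D\notin K$ has no nullary facts, then $D^*\not\to B$. If $I\not\to B$, then $I^\flat\notin K$. If $I\to D^*$, then $I^\flat\to D$.

Let $d=(L+1)(n+1)$. Up to homomorphic equivalence, there are finitely many trees $T$ whose incidence graph has radius at most $2d+1$, as one sees by deleting duplicate branches from the leaves upward. So, for some $b\ge1$, every such $T^\flat$ is homomorphically equivalent to a database with at most $b$ facts.

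Choose an admissible obstruction $D$ of $K$ with more than $b$ facts. It is connected, so it has no nullary fact. For each of the trees above,
$$T\to D^*\ \Longrightarrow\ T^\flat\in K,\tag{$*$}$$
since otherwise a subset of $D$ with at most $b$ facts would lie outside $K$.

By Theorem 2.2, there is $I\to D^*$ with $I^\flat\notin K$ and no incidence cycle of length at most $4d+2$. Take $I$ inclusion-minimal with $I^\flat\notin K$. It is connected, and it inherits sorts from $D$.

Fix $f\in I$, and let $T$ consist of the facts at incidence distance at most $2d$ from $f$. Then $T$ is a tree, and $T^\flat\in K$ by $(*)$, so $T\ne I$. Let $c_1,\dots,c_m$ be the elements at distance $2d+1$ from $f$. This defines $m\geq1$. Each $c_i$ occurs in exactly one fact of $T$, and $T$ shares no other elements with $I\setminus T$.

Regard $\bar c=(c_1,\dots,c_m)$ as a port. Since $(I-f)^\flat\in K$, some named state $\beta$ is accepted at $\bar c$ by both $(I\setminus T)^\flat$ and $(T-f)^\flat$. Since $I^\flat\notin K$, the gadget $T^\flat$ rejects $\beta$.

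Let $T_j$ be $T$ with the occurrences of $c_1,\dots,c_j$ replaced by fresh elements of the same sorts. The port remains $\bar c$. In $T_m^\flat$ it is isolated, so $T_m^\flat$ accepts $\beta$. Choose $j$ such that $T_j^\flat$ rejects $\beta$ and $T_{j+1}^\flat$ accepts it.

On the incidence path from $f$ to $c_{j+1}$, let $v_i$ be the element at distance $2(L+1)i+1$ from $f$, for $0\le i\le n$. In $T_j^\flat$, these elements are at distance greater than $L$ from one another and from $\bar c$. Root $T_j$ at $f$ and split its facts into:

- those not below $v_0$;
- for $1\le i\le n$, those below $v_{i-1}$ but not below $v_i$;
- those below $v_n$.

Apply $\flat$ to each part and pin $\bar c$ to $\beta$. This gives a chain $A_0,\dots,A_{n+1}$ that accepts nothing. Without $A_{n+1}$, it is contained in $T_{j+1}^\flat$. Without $A_0$, it maps to $(T-f)^\flat$, fixing $\bar c$. Both shortened chains therefore accept an assignment, and Lemma 5.1 applies. ∎

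Two links may each keep $x$ and $y$ apart while their composition does not. The next lemma repairs this by minimizing a two-generated definable set, a familiar device in the algebraic study of constraint satisfaction.

**Lemma 5.3.** *Suppose a link $P$ has a separated pair. Then it has a separated pair $(x,y)$ for which there is a filter $\Delta$ accepting $x$ and $y$ with the following property. If two links $\sigma,\tau$ accept $(x,x)$ and $(y,y)$ and reject $(x,y)$, then $\sigma\Delta\tau$ rejects $(x,y)$. If $P$ has a one-way pair, then $(x,y)$ can be chosen one-way.*

*Proof.* Sets defined by filters are closed under intersection. Let $\langle a,b\rangle$ be the least such set containing $a$ and $b$. Choose $(x,y)$ with $|\langle x,y\rangle|$ minimum, among the one-way pairs if there are any, and among all separated pairs otherwise. Let $\Delta$ define $\langle x,y\rangle$.

Suppose $z\in\langle x,y\rangle\cap x\sigma\cap\tau y$. Identifying the free ports of $P$ gives a filter that defines its loops, so $P$ has a loop at $z$. Reachability is transitive, so one of $(x,z)$ and $(z,y)$ is separated.

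If $(x,y)$ is one-way, then $yP^\kappa$ and $P^\kappa x$ both contain $x$ and $y$, hence $z$. The new separated pair is then also one-way.

But $\langle x,z\rangle\subseteq\langle x,y\rangle\cap x\sigma$ omits $y$, and $\langle z,y\rangle\subseteq\langle x,y\rangle\cap\tau y$ omits $x$. Either way, we contradict the choice of $(x,y)$. ∎

### 5.2 Vertex and Edge Gadgets

Fix $P,x,y,\Delta$ as in Lemma 5.3. All free ports now have the common sort of $x$ and $y$. Call a link *reflexive* if it accepts $(x,x)$ and $(y,y)$.

We are in the *directed case* if some reflexive link accepts $(y,x)$ and rejects $(x,y)$. This holds whenever $(x,y)$ is one-way, as witnessed by $P^\kappa$. Otherwise we are in the *symmetric case*. There, by considering reverses, a reflexive link accepts $(x,y)$ iff it accepts $(y,x)$.

**Lemma 5.4.** *There are a reflexive link $H$ and a filter $J$ accepting $x$ and $y$ such that:*

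1. *Every chain $HJH\cdots JH$ rejects $(x,y)$.*
2. *For every fact $f$ of $H$, the link $H-f$ accepts $(x,y)$ and $(y,x)$.*
3. *For every fact $f$ of $J$, the filter $J-f$ accepts a state $z_f$. Moreover, $H$ accepts $(z_f,a)$ and $(a,z_f)$ whenever $a$ is $x$, $y$, or one of the states $z_{f'}$.*
4. *In the directed case, $H$ accepts $(y,x)$. In the symmetric case, $H$ has an automorphism that fixes the pins and exchanges the free ports.*
5. *Every fact of $H$ contains an element outside its ports, and every fact of $J$ contains an element outside the pins.*

*Proof.* Call a link *tame* if it is reflexive and, in the directed case, also accepts $(y,x)$. Tameness is preserved by composition, by deleting facts, and by attaching filters that accept $x$ and $y$. A *wire* is a tame link rejecting $(x,y)$. A tame link that is not a wire accepts all four pairs over $\{x,y\}$.

Wires exist, by definition in the directed case and because $P$ is one in the symmetric case. In the symmetric case, the reverse of a wire is a wire. By Lemma 5.3, $\sigma\Delta\tau$ is a wire whenever $\sigma$ and $\tau$ are.

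*A synchronizing wire.* We use the idea of a synchronizing word of a sofic shift (Lind and Marcus 1995). Among tame links $U,V$ such that $UV$ is a wire, choose a pair with $|xU|$ maximum. Delete facts from $E=UV$ for as long as it remains a wire. This cannot shrink $xU$, so $|xU|$ is still maximum. For tame $\sigma,\tau$ we claim:
$$\text{if }\sigma E\text{ and }E\tau\text{ are wires, then so is }\sigma E\tau.\tag{S}$$
Indeed, $x\sigma U\supseteq xU$, and $(\sigma U,V)$ is one of the competing pairs. Hence $x\sigma U=xU$, and $x\sigma E\tau=xE\tau$ omits $y$. In the symmetric case, reversal gives (S) for $E^-$ as well.

*Junctions.* For wires $A,A'$, a *junction* is an inclusion-minimal set $J$ of facts of $\Delta$ such that $AJA'$ is a wire. It accepts $x$ and $y$.

Let each $E_i$ be $E$, or in the symmetric case $E$ or $E^-$, and let $J_i$ be a junction for $E_i,E_{i+1}$. Then $E_1J_1E_2\cdots E_k$ is a wire. For $k\le2$ this holds by definition. To pass from $k$ to $k+1$, apply (S) to $E_k$ with $\sigma=E_1J_1\cdots E_{k-1}J_{k-1}$ and $\tau=J_kE_{k+1}$.

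*Definition of $H$ and $J$.*

- In the directed case, let $J$ be a junction for $E,E$, and put $H=EJEJE$.
- In the symmetric case, let $J$ be a junction for $E^-,E$ and $J'$ one for $E,E^-$, and put $H=EJ'E^-$.

Property (1) follows from the preceding paragraph, and (4) is immediate.

For (2), the deleted fact lies in a copy of $E$, of $E^-$, or of a junction. By minimality, that copy, or the junction together with its two neighbours, now accepts all four pairs over $\{x,y\}$. The remaining pieces accept the constant assignments $x$ and $y$, so $H-f$ accepts all four pairs too.

For (3), first take the directed case. By minimality, $E(J-f)E$ accepts $(x,y)$. Let $z_f$ be the state at the joint, so that $E$ accepts $(x,z_f)$ and $(z_f,y)$. Writing $z,z'$ for states of this form, the required pairs are witnessed in $H$ by the sequences
$$(z,y,x,z'),\quad(z,y,x,x),\quad(z,y,y,y),\quad(x,x,x,z'),\quad(y,y,x,z').$$
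In the symmetric case, $E^-(J-f)E$ accepts $(x,y)$. This gives a state $z_f$ such that $E$ accepts both $(z_f,x)$ and $(z_f,y)$. For each $a$ in (3), there is thus $c\in\{x,y\}$ such that $E$ accepts $(z_f,c)$ and $(a,c)$. Put $c$ at the middle of $H$.

For (5), suppose a fact $f$ of $E$ has no element outside the ports. It is then nullary or lies within a single port, and $E$ is the gluing of $E-f$ with this one fact. Since $E$ is reflexive, the one-fact gadget allows the state of that port if it is a pin, and allows both $x$ and $y$ if it is free. As $E-f$ accepts $(x,y)$, so does $E$, a contradiction. Likewise, deleting a fact with no element outside the pins from a junction would not change what the junction accepts. By minimality, there is no such fact. ∎

### 5.3 Encoding a Graph

Graphs are now directed in the directed case and undirected in the symmetric case. For a graph $G$, let $[G]$ have a free port for each vertex, a copy of $J$ at each vertex, and a copy of $H$ along each edge. In the symmetric case, the orientation of a copy does not matter, by Lemma 5.4(4). A path $\pi$ determines a subset $[\pi]\subseteq[G]$.

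Given $s\ne t$, the *frame* $\Phi$ consists of $O$, a copy of $H$ from the pin $p_x$ to $s$, a copy of $H$ from $t$ to the pin $p_y$, and a disjoint copy of $N$. By Lemma 5.4(5), the frame and the copies making up $[G]$ are pairwise disjoint as sets of facts.

**Lemma 5.5.** *For $S\subseteq[G]$, we have $\Phi\cup S\notin K$ iff $[\pi]\subseteq S$ for some simple $s$–$t$ path $\pi$.*

*Proof.* If $[\pi]\subseteq S$, then $\Phi\cup S$ contains $O$ and a chain $HJH\cdots JH$ with its ends pinned to $x$ and $y$. Lemma 5.4(1) shows that it is outside $K$.

Suppose there is no such path. Call a vertex or edge *intact* if $S$ contains its whole copy of $J$ or $H$. Give a vertex that is not intact the state $z_f$ for one of its missing facts $f$. Give an intact vertex the state $x$ if it is reachable from $s$ by an entirely intact path, and $y$ otherwise. All vertex gadgets accept.

An edge accepts if one of its ends is not intact, by Lemma 5.4(3). It also accepts if both ends have state $x$ or both have state $y$. An edge between intact vertices that goes from state $x$ to state $y$ cannot be intact, so it accepts by Lemma 5.4(2). One that goes from $y$ to $x$ accepts for the same reason in the symmetric case, and by Lemma 5.4(4) in the directed case.

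Finally, $s$ has state $x$ or some $z_f$, and $t$ has state $y$ or some $z_f$. So the two copies of $H$ in the frame accept. Adding the disjoint copy of $N\in K$ keeps the database in $K$. ∎

This lemma assumes that the whole frame is present. It remains to make every fact of the frame necessary.

**Proof of Theorem 3.4.** Fix a class $K_j$ and an assignment $\beta$ of its states to the pins. The gadget $JH$ then defines a binary relation on the states of $K_j$ of length $1$. By Lemma 4.2, series composition corresponds to composition of relations. Choose $k\ge1$ such that, for all of the finitely many pairs $(j,\beta)$, the relation $\rho_{j,\beta}$ defined by $(JH)^k$ is idempotent.

Given $G,s,t$, add new vertices $s',t'$ and edges $(s',s)$ and $(t,t')$. Subdivide every edge into $k$ edges, and call the result $G^+$. Attach the frame at $s'$ and $t'$.

For any simple $s'$–$t'$ path $\pi$ of $G^+$, the gadget $[\pi]$ is isomorphic to $(JH)^{k\ell}J$ for some $\ell\geq1$. By idempotence and Lemma 4.1(1), for each $\Phi'\subseteq\Phi$ the truth of
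$$\Phi'\cup[\pi]\models Q$$
is independent of $G$ and $\pi$. It holds for $\Phi'=\Phi$, since that database is outside $K$ and contains $N$. Choose an inclusion-minimal $\Phi_0\subseteq\Phi$ for which it holds, and put
$$D_G=\Phi_0\cup[G^+].$$

We claim that $D_G-f\not\models Q$ for every $f\in\Phi_0$. By minimality, $\Phi_0-f$ glued to a path gadget belongs to some $K_j$. So there are states $a,b$ and an assignment $\beta$ to the pins that form a solution of $\Phi_0-f$ for $K_j$, such that $(a,b)\in\rho:=\rho_{j,\beta}$ and $J$ allows $b$ under $\beta$.

Since $\rho$ equals all its positive powers, there are arbitrarily long $\rho$-walks from $a$ to $b$. A repeated inner state $w$ of such a walk satisfies
$$(a,w),\ (w,w),\ (w,b)\in\rho.$$
Assign $a$ to $s'$, $b$ to $t'$, and $w$ to every vertex of $G$. As $(JH)^k$ begins with $J$, this filter allows $a$ and $w$. The three displayed pairs extend the assignment over all subdivided edges. By Lemma 4.2, $D_G-f\in K_j$, which proves the claim.

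Every subset of $D_G$ satisfying $Q$ therefore contains $\Phi_0$. It also contains some $[\pi]$, since otherwise Lemma 5.5 puts it in $K$. Conversely, every $\Phi_0\cup[\pi]$ satisfies $Q$. The link $H$ has a fact, as it rejects $(x,y)$, so distinct simple paths give incomparable sets. These sets are thus exactly the minimal supports.

Let $D_v$ be the copy of $J$ at a vertex $v$ of $G$. Let $D_e$ consist of the gadgets on the edges and inner vertices of the subdivided edge $e$. Let $D_0$ consist of the remaining facts. All gadgets depend only on $Q$ and $\Theta$, so Definition 3.2 is satisfied. ∎

The proof gives the following refinement.

**Corollary 5.6.** *If, for some $m$, some link has a one-way pair, then $Q$ encodes directed paths.*

## 6 Directed Paths for $\mathcal{ELH}_\bot$

We now prove Theorem 3.5. The reason it holds is that, without inverse roles, derived concepts travel only from an element to its predecessors.

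A *forward program* uses auxiliary unary predicates. It consists of rules and constraints of the forms
$$X(u)\leftarrow\psi(u),\qquad X(u)\leftarrow R(u,v)\wedge Y(v),\qquad \bot\leftarrow\varphi.$$
Here $X,Y$ are auxiliary, $\psi$ is a possibly empty conjunction of unary atoms on $u$, and $\varphi$ is any conjunction of atoms. Colours are sets of auxiliary predicates, and the violations of rules and constraints are the forbidden patterns. Constraints are positive. Hence a database has a valid colouring iff its least colouring closed under the rules is valid.

**Lemma 6.1.** *For $Q\in(\mathcal{ELH}_\bot,\mathrm{UCQ})$, the class $K$ in Lemma 4.1 can be taken to be defined by a constant-free forward program with connected constraints.*

*Proof.* Replace $\bot$ by a fresh concept name $A_\bot$. If inconsistent databases are admitted, add the disjunct $\exists u\,A_\bot(u)$ to $q$. Put $\mathcal T$ in normal form, with a concept name standing for $\top$.

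We use the standard canonical model (Baader et al. 2017; Lutz and Sabellek 2022). Take an auxiliary predicate $X_A$ for each concept name $A$. The concept names entailed at individuals are computed by the rules

- $X_A(u)\leftarrow A(u)$;
- $X_A(u)\leftarrow X_{A_1}(u)\wedge\dots\wedge X_{A_k}(u)$, whenever $\mathcal T\models A_1\sqcap\dots\sqcap A_k\sqsubseteq A$;
- $X_A(u)\leftarrow R(u,v)\wedge X_{A'}(v)$, whenever $\mathcal T\models\exists R.A'\sqsubseteq A$.

The canonical model attaches to each individual a tree determined by these concept names. A match of $q$ involves at most $|q|$ individuals, as images or as roots of trees. So we add a constraint for each conjunction on at most $|q|$ terms that entails $q$ under $\mathcal T$ when $X_A$ is read as $A$. Its terms are variables and constants of $q$. Then $D\not\models Q$ iff the elements of $D$ and the constants of $q$ can be validly coloured.

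Now eliminate constants as in Lemma 4.1. Once their colours are fixed, a rule with its head on a constant is either satisfied or becomes a constraint. A rule $X(u)\leftarrow R(u,c)\wedge Y(c)$ is either vacuous or becomes $X(u)\leftarrow R_{\cdot,c}(u)$. The remaining rules are connected, and a component of a constraint is again a constraint. Each resulting class thus has the required form. ∎

**Proof of Theorem 3.5.** Take $K$ as in Lemma 6.1. As before, we may assume that every variable of a constraint occurs in a data atom.

A *pseudo-tree* consists of at most $L$ roots, with arbitrary facts among them, and disjoint trees directed away from the roots. Each tree edge is a single binary fact, and unary facts are unrestricted. Unravelling into such structures is a known technique (Bienvenu et al. 2016; Lutz and Sabellek 2022).

For every $d$, the class $K$ has an admissible obstruction that is a pseudo-tree of depth greater than $d$. Indeed, pseudo-trees of depth at most $d$ are homomorphically equivalent to databases of size at most some $b$. Take an admissible obstruction $D$ of size greater than $b$. Its least closed colouring violates a constraint. Take the data atoms of that constraint, and attach a derivation tree for each of its auxiliary atoms. The result is a pseudo-tree outside $K$ that maps to $D$. An obstruction $W$ inside it is connected, so it is again a pseudo-tree. If its depth were at most $d$, then a subset of $D$ of size at most $b$ would lie outside $K$.

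Take $W$ deep enough to have a branch with inner elements $v_0,\dots,v_n$, in downward order and spaced $2L+2$ apart. Let $W_i$ be the set of facts within the subtree rooted at $v_i$, and put
$$A_0=W\setminus W_0,\qquad A_i=W_{i-1}\setminus W_i\ \ (1\le i\le n),\qquad A_{n+1}=W_n.$$

Let $\xi$ and $\eta$ be the least closed colourings of $W\setminus A_{n+1}$ and $W\setminus A_0$, respectively. Both are valid, since $W$ is an obstruction. The least colour of a non-root element depends only on the subtree below it, and does so monotonically. Hence $\xi(u)\subseteq\eta(u)$ wherever both are defined.

Take $m=1$. Let $x_i$ and $y_i$ be the images under $r$ of the views of $v_i$ under $\xi$ and $\eta$. The hypotheses of Lemma 5.1 hold.

We claim that $A_i$ also accepts $(y_{i-1},x_i)$ for $1\le i\le n$. Let $w$ be the element halfway between $v_{i-1}$ and $v_i$. Colour $A_i$ by $\xi$ on the subtree rooted at $w$, and by $\eta$ elsewhere.

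The only fact joining the two parts is some $R(u,w)$. Its rules are satisfied because they are satisfied by $\eta$ and $\xi(w)\subseteq\eta(w)$. No constraint is violated, since the colouring is pointwise contained in $\eta$. Finally, $w$ is at distance $L+1$ from both ports. Probes at $v_{i-1}$ therefore see only $\eta$, and probes at $v_i$ see only $\xi$. Applying $r$ proves the claim.

Lemma 5.1 gives a separated pair $(x,y)=(x_i,y_i)=(x_j,y_j)$ of $A_{i+1}\cdots A_j$. This link accepts $(y,x)$, through the states $y_i,x_{i+1},\dots,x_j$. The pair is one-way, and Corollary 5.6 completes the proof. ∎

## 7 Conclusion and Discussion

For $(\mathcal{ALCHI},\mathrm{UCQ})$ and monadic disjunctive Datalog, the minimal supports of a query either have bounded size or can reproduce the simple paths of an arbitrary graph. Unless P = NP, UCQ-rewritability is therefore the exact boundary of tractability for counting, scoring and joint relevance. For $(\mathcal{ELH}_\bot,\mathrm{UCQ})$, it is also the boundary for the relevance of a single fact.

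**Relevance Beyond $\mathcal{ELH}_\bot$** We do not classify single-fact relevance for all of $(\mathcal{ALCHI},\mathrm{UCQ})$. It is NP-hard whenever the directed case of Section 5.2 arises, and Example 3.9 shows that the symmetric case contains tractable queries. Which symmetric queries are tractable remains open. So does the boundary between membership in NP and $\Sigma_2^p$-hardness.

**Other Query Languages** Our proof relies on bounded patterns with colours on single elements, and on closure under homomorphisms. It does not cover general guarded rules, transitive roles in queries, or functional roles. We leave the conjecture of Bienvenu, Figueira and Lafourcade open for those languages.

## References

Amarilli, A., and Ceylan, İ. İ. 2022. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *Log. Methods Comput. Sci.* 18(1).

Baader, F.; Horrocks, I.; Lutz, C.; and Sattler, U. 2017. *An Introduction to Description Logic*. Cambridge University Press.

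Bienvenu, M.; ten Cate, B.; Lutz, C.; and Wolter, F. 2014. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. Database Syst.* 39(4). arXiv:1301.6479.

Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2024. Shapley value computation in ontology-mediated query answering. In *KR*. arXiv:2407.20058.

Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2025a. Shapley revisited: Tractable responsibility measures for query answers. In *PODS*. arXiv:2503.22358.

Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2025b. Tractable responsibility measures for ontology-mediated query answering. In *KR*. arXiv:2507.23191.

Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2026. How hard is it to decide if a fact is relevant to a query? In *KR*. arXiv:2604.22422.

Bienvenu, M.; Hansen, P.; Lutz, C.; and Wolter, F. 2016. First order-rewritability and containment of conjunctive queries in Horn description logics. In *IJCAI*.

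Bulatov, A.; Jeavons, P.; and Krokhin, A. 2005. Classifying the complexity of constraints using finite algebras. *SIAM J. Comput.* 34(3).

Ceylan, İ. İ.; Lukasiewicz, T.; Malizia, E.; and Vaicenavičius, A. 2020. Explanations for ontology-mediated query answering in description logics. In *ECAI*.

Feder, T., and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM J. Comput.* 28(1).

Feier, C.; Kuusisto, A.; and Lutz, C. 2019. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. *Log. Methods Comput. Sci.* 15(2).

Fortune, S.; Hopcroft, J.; and Wyllie, J. 1980. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.* 10.

Jerrum, M.; Valiant, L. G.; and Vazirani, V. V. 1986. Random generation of combinatorial structures from a uniform distribution. *Theor. Comput. Sci.* 43.

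Khalil, M., and Kimelfeld, B. 2023. The complexity of the Shapley value for regular path queries. In *ICDT*.

Larose, B., and Tesson, P. 2009. Universal algebra and hardness results for constraint satisfaction problems. *Theor. Comput. Sci.* 410(18).

Lind, D., and Marcus, B. 1995. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press.

Livshits, E.; Bertossi, L.; Kimelfeld, B.; and Sebag, M. 2021. The Shapley value of tuples in query answering. *Log. Methods Comput. Sci.* 17(3).

Lutz, C., and Sabellek, L. 2022. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic $\mathcal{EL}$. *Artif. Intell.* 308. arXiv:1904.12533.

Thapa, R. B., and Staab, S. 2026. Causality and minimal supports in recursive Datalog. arXiv:2607.16443.

Valiant, L. G. 1979. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8(3).
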